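# The Limits of Slice-Wise Geodesics: A Hopf–Rinow Criterion for Continuous t-Manifolds with a Fixed Slice

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesics on t-manifolds are computed one frequency at a time, for discrete and continuous t-scalars alike. In the continuous case, the slice geodesics must also fit together across frequencies. We determine when they can, for t-manifolds over $C^\infty(\mathbb R)$ whose slices are all the same complete, connected, smooth Riemannian manifold $N$. Every two points are joined by a t-geodesic if and only if $N$ has no conjugate points. The obstruction persists when slice geodesics may be arbitrarily long and need only vary continuously with frequency. For discrete tubes, under any cap on the length of the first slice geodesic, it can force a jump between adjacent frequencies that survives all refinement. We also characterize when joinable pairs are dense in the Whitney topology, and show that two geodesic segments then always suffice. Among surfaces with conjugate points, density holds exactly for those of constant positive curvature. A torus example shows that the unbounded frequency axis and the length cap are both needed.

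## 1 Introduction

Transform-based tensor algebra treats a whole tube as one scalar and reduces tensor operations to independent operations on frequency slices [9]. The same idea applies to tubes that are functions [12]. It also supports optimization over curved spaces, such as the tensor Grassmannians used in subspace tracking [6].

Wang et al. [17] recently proposed a common differential geometry for discrete and continuous t-scalars. They define t-manifolds, metrics and geodesics, and observe that geodesics decouple into slices. They do not address whether two given points are joined by a geodesic. For finitely many complete slices, the Hopf–Rinow theorem settles this. For a continuum of slices it does not, because separately chosen geodesics need not assemble into a curve of t-vectors.

Special cases are known from the geometry of path spaces and loop groups. Kumar [10] shows that two paths can always be joined in a complete, simply connected, nonpositively curved manifold, and that this fails on the round 2-sphere. Failures are also familiar for unitary groups [13, 14]. These examples rely on explicit formulas for the exponential map. They leave open *which slice geometries allow the discrete existence theory to pass to continuous t-scalars*. We therefore ask:

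- **Q1**: *For which slices are any two points of a continuous t-manifold joined by a t-geodesic?*
- **Q2**: *When this fails, can it be repaired by perturbing the endpoints or by allowing a corner?*

We study these questions when all slices equal one complete manifold $N$ and the frequency axis is $\mathbb R$.

- **Exact connectivity.** We answer **Q1**: the condition is that $N$ has no conjugate points. One conjugate point, however distant, destroys connectivity. We also prove a lower bound for discrete tubes under a length cap (Section 3.1).
- **Approximate connectivity.** For **Q2**, we characterize when Whitney-small perturbations suffice, and show that one corner then suffices as well. For surfaces, the characterization becomes a curvature rigidity theorem (Section 3.2).

Section 4 gives examples. Further related work and all proofs are in the appendix.

## 2 Geodesics over the t-Product Algebra

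### 2.1 Preliminaries on t-Manifolds

**Transform-domain notation.** The transform identifies the ring $\mathbb K_c$ with $\mathbb R^c$ and the ring $\mathbb K_\infty$ with $C^\infty(\mathbb R)$, both under pointwise multiplication. We work in these coordinates.

**The slice.** Throughout, $N$ is a complete, connected $C^\infty$ Riemannian manifold of dimension $p$, without boundary.

**Definition 1** (t-Manifolds with a Fixed Slice)**.** The discrete and continuous t-manifolds with slice $N$ are $\mathcal M_c=N^c$ and $\mathcal M_\infty=C^\infty(\mathbb R,N)$, with the metric of $N$ at each frequency.

For $N\subset\mathbb R^d$, these are the t-vectors whose slices all lie in $N$. This is how we read the product and direct integral in [17, Definition 1]. No atlas on $\mathcal M_\infty$ is needed below.

**Definition 2** (t-Geodesic)**.** A *t-geodesic* from $a$ to $b$ is a family $\gamma_s(t)=\exp_{a(t)}(s\,v(t))$, $0\le s\le1$, with $\gamma_1=b$. It is *smooth* or *continuous* according to the regularity of $t\mapsto v(t)$. A pair is *joinable* if it is joined by a smooth t-geodesic.

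Smooth t-geodesics are the slice-wise solutions of the equation in [17, Definition 9]. Continuous ones correspond to the larger ring $C(\mathbb R)$, also considered there. Slice geodesics are not required to minimize length.

### 2.2 Conjugate Vectors and Chambers

Let $E:TN\to N\times N$ send $v\in T_oN$ to $(o,\exp_ov)$. Joining $a$ to $b$ means lifting the curve $(a,b)$ through $E$, with the starting vector free.

**Definition 3** (Folds and Chambers)**.** A critical point of $E$ is a *conjugate vector*, and its *nullity* is $\dim\ker dE$. A point $o$ *has a conjugate point* if $T_oN$ contains a conjugate vector. The vectors of nullity one form a hypersurface $\Sigma$. Such a vector is a *fold* if $\ker dE$ is not tangent to $\Sigma$. A *chamber* is a connected component of the set of regular points of $E$. It is *fold-free* if its boundary contains no fold.

## 3 Connectivity Theory on t-Manifolds: Existence, Tearing, and Approximation

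### 3.1 Theory of Exact Connectivity

We begin with **Q1**.

**Theorem 1** (Hopf–Rinow Criterion over $\mathbb K_\infty$)**.** *The following are equivalent:*

*(I) $N$ has no conjugate points.*

*(II) Any two points of $\mathcal M_\infty$ are joined by a smooth t-geodesic.*

*(III) Any two points of $\mathcal M_\infty$ are joined by a continuous t-geodesic.*

*More precisely, if $o\in N$ has a conjugate point, then some $b\in\mathcal M_\infty$ is joined to the constant t-vector $o$ by no continuous t-geodesic.*

A critical point alone does not explain this: every curve in $\mathbb C$ lifts continuously through $z\mapsto z^2$. Moreover, one curve $b$ may have to defeat infinitely many starting geodesics, and a maneuver that stops one lift may let others branch. The proof shows how to stop one member of any finite family of lifts while no other member branches.

The obstruction is already visible on finite tubes.

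**Theorem 2** (Spectral Tearing)**.** *Suppose $o$ has a conjugate point, and let $L>0$. There are a smooth curve $b:[0,1]\to N$, starting at any prescribed regular value of $\exp_o$, and constants $\eta>0$ and $c_0$ with the following property. If $c\ge c_0$ and $v_1,\dots,v_c\in T_oN$ satisfy*

$$\exp_ov_k=b\Big(\frac{k-1}{c-1}\Big)\quad(1\le k\le c),\qquad |v_1|\le L,$$

*then $\max_k|v_{k+1}-v_k|\ge\eta$.*

Adjacent slices of the endpoints differ by $O(1/c)$. Nevertheless, every admissible geodesic of $\mathcal M_c$ between them has a jump of fixed size in its velocity.

### 3.2 Theory of Approximate Connectivity

For **Q2**, we use the Whitney $C^\infty$ topology on pairs. A basic neighborhood bounds finitely many derivatives of the perturbation by a positive continuous function of $t$. Call $\mathcal M_\infty$ *approximately connected* if joinable pairs are dense in this topology.

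**Theorem 3** (Approximate Hopf–Rinow Criterion)**.** *$\mathcal M_\infty$ is approximately connected if and only if $E$ has a fold-free chamber. In that case, any two points are joined by a chain of two smooth t-geodesics.*

The next result translates this criterion into the geometry of the slice.

**Theorem 4** (Geometric Conditions and Surface Rigidity)**.**

*(I) If every geodesic of the universal cover of $N$ minimizes up to its first conjugate point (forever, if there is none), then $\mathcal M_\infty$ is approximately connected. This includes all Riemannian symmetric spaces.*

*(II) If $\mathcal M_\infty$ is approximately connected and $N$ has conjugate points, then two points of $N$, possibly equal, are joined by an entire sphere $S^m$, $m\ge1$, of geodesics of the same length.*

*(III) If $p=2$, then $\mathcal M_\infty$ is approximately connected if and only if $N$ has no conjugate points or has constant positive curvature.*

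The known failure on the round sphere is thus exceptional. It can be perturbed away, whereas every non-round metric on $S^2$ has a nonempty Whitney-open set of non-joinable pairs.

## 4 Modeling Implications

Interpolation and tangent-space regression rely on taking logarithms of data points. For complete nonpositively curved slices, smooth logarithms always exist on $\mathcal M_\infty$. For compact slices with finite fundamental group, they fail to exist for some pairs, whichever branch is chosen.

Round spheres, Grassmannians and rotation groups of dimension at least two are symmetric spaces with conjugate points. For these slices, the worst-case number of t-geodesic segments needed is therefore exactly two.

**Example: a torus of revolution.** The obstruction can be invisible on every bounded frequency band.

**Proposition 1** (Sharpness of the Hypotheses)**.** *Let $N=\mathbb R^2/\mathbb Z^2$ carry the metric $dx^2+(2+\cos2\pi x)^2dy^2$. Then $N$ has conjugate points, but any two smooth curves defined on a compact interval are joined by a smooth family of geodesics.*

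Hence $\mathbb R$ cannot be replaced by a compact interval in Theorem 1, and the cap $L$ cannot be dropped from Theorem 2.

## 5 Concluding Remarks

For a fixed complete slice, the Hopf–Rinow existence theorem passes from discrete to continuous t-scalars exactly when the slice has no conjugate points. Whitney-small perturbations extend it exactly to slices with a fold-free chamber.

**Limitations and future work.**

- **Varying slices.** We assume that the slice and its metric do not depend on frequency.
- **Bounded bands.** We do not characterize connectivity on compact intervals, or density in the coarser Fréchet topology. Proposition 1 shows that both answers differ from ours.
- **Corners.** We do not know whether two segments suffice when no chamber is fold-free.

## A Related Work

**Mapping spaces.** Pointwise geodesics are the geodesics of the $L^2$ metric on a mapping space [4]. The closest earlier result is [10]. The implication (I)$\Rightarrow$(II) of Theorem 1 is the classical Hadamard argument, and our contribution is the converse. For compact groups, exponential maps with dense but proper image and factorizations into a few exponentials are familiar [13, 14].

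**Continuous choices of paths.** Topological complexity [5] concerns choices over all pairs of endpoints, and geodesic complexity [15] concerns minimizing geodesics. Here only one curve of endpoints is given, and all geodesics are allowed. Lifting through exponential maps is used to study finite-dimensional geodesic connectedness in [1, 2].

**Tools.** We rely on Warner's description of the conjugate locus [18]. His normal forms already obstruct lifting from a suitable *prescribed* vector. The closedness step in Lemma 4 follows the idea behind completeness theorems for curvature leaves [16]. Theorem 4(I) uses the classical envelope argument, and Theorem 4(III) reduces to Green's theorem [8].

## B Generic Paths and Traps

Let $F:X\to Y$ denote either $\exp_o$ or $E$, let $n=\dim X$, and let $R$ be the set of regular points of $F$. Fix Riemannian distances on $X$ and $Y$. Define $\Sigma$, folds and chambers for $F$ as in Definition 3. The kernel of $dE$ equals that of $d\exp_o$, so a vector is a fold for one map exactly when it is a fold for the other.

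A *lift* is a continuous curve $w$ with $F\circ w=\beta$. A *regular lift* stays in $R$. It is as smooth as $\beta$ and is determined by its starting vector. A regular value has only finitely many preimages of norm at most $L$.

### B.1 Standard Facts

**(F1) First variation.** Let $P(v)$ be the unit final direction of the geodesic $s\mapsto\exp(sv)$, $0\le s\le 1$. For a smooth curve $w\ne0$ with $E(w)=(a,b)$,

$$\tfrac{d}{dt}|w|=\langle P(w),b'\rangle-\langle w/|w|,a'\rangle .$$

Along any smooth lift, $|w|$ therefore changes by at most $\int(|a'|+|b'|)$. We call this integral the length of the path.

**(F2) Conjugate radii.** For a unit vector $\theta$, let $r_1(\theta)\le r_2(\theta)\le\cdots$ be the radii of the conjugate vectors on its ray, repeated according to nullity. By the Morse index theorem [11], each $r_j$ is continuous with values in $(0,\infty]$.

**(F3) Warner's theorems** [18, Theorems 3.1 and 3.2]**.** Suppose all conjugate vectors of $\exp_o$ near a conjugate vector $v$ have the same nullity $m$. Then they form a smooth hypersurface transverse to the rays. If $m\ge2$, the kernel of $d\exp_o$ is tangent to this hypersurface. At nullity one, the Jacobian has a simple zero along the ray.

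**(F4) Transversality.** Call a smooth path *generic* if it is transverse to $F$ and to $F|_\Sigma$, and its endpoints, if any, are regular values. Embed $Y$ in Euclidean space, with a smooth neighborhood retraction $\Pi$. Put $\beta_z=\Pi(\beta+\phi z)$, where $\phi\ge0$ is small and smooth and $|z|<1$. By parametric transversality and Sard's theorem [7], for almost every $z$ this path is transverse to both maps on $\{\phi>0\}$ and takes a regular value at any prescribed time in that set.

Thus generic curves on $\mathbb R$ are Whitney dense. Compact paths have generic $C^1$ approximations, which can keep any endpoint that is a regular value. We concatenate paths smoothly by reparametrizing them to be flat at such endpoints. This preserves genericity.

### B.2 Models and Traps

A *model* is a restriction $F:W\to D$ between open sets that has one of the following forms in suitable coordinates.

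- *Regular:* a diffeomorphism.
- *Fold:* $W=D=(-1,1)^n$ and $F(x',x_n)=(x',x_n^2)$. Every fold lies in such a model [7, Chapter III].
- *Spherical:* $W=B^{n-1-m}\times S^m\times(-1,1)$ and $D=B^{n-1-m}\times B^{m+1}$ with $m\ge1$, and $F(q,\theta,r)=(q,r\theta)$. We write $(q,z)$ for the coordinates on $D$.

Each model is a proper map. Hence $W$ is open and closed in $F^{-1}(D)$, and **a lift that starts in $W$ stays in $W$ while its path stays in $D$**.

**Definition 4** (Traps)**.** Let $\beta:[0,T]\to Y$ be smooth, with $\beta(0)=F(v)$ a regular value. The vector $v$ *survives* $\beta$ if it has a regular lift on $[0,T]$. It is *trapped* if its maximal regular lift is defined on $[0,\tau)$ with $\tau<T$, eventually lies in a model $W\to D$ with $\beta(\tau)\in D$, and one of the following holds.

- *Fold trap:* the model is a fold, and the last coordinate of $\beta$ is negative just after $\tau$.
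- *Spiral trap:* the model is spherical, and for some linearly independent $z_0,z_1$,
$$z(\beta(\tau-s))=e^{-1/s}\big(\cos(1/s)z_0+\sin(1/s)z_1+o(1)\big)\qquad(s\downarrow0).$$

**Lemma 1.** *Along a generic compact path, every starting vector survives or meets a fold trap. Vectors in fold-free chambers survive. Every lift of a generic path is regular.*

*Proof.* Suppose $u$ is critical and $F(u)=\beta(\tau)$. Then $\tau$ is an interior time. Transversality to $F$ forces nullity one. Transversality to $F|_\Sigma$ then forces $u$ to be a fold and $\beta$ to cross the fold image transversally. On one side of $\tau$, the path has no preimage near $u$. So no lift passes through $u$ at time $\tau$.

Now suppose a maximal regular lift is defined only on $[0,\tau)$. By (F1) it has a limit point $u$ over $\beta(\tau)$. If $u$ were regular, a local inverse would extend the lift. So $u$ is a fold on the boundary of its chamber. The lift enters a fold model at times arbitrarily close to $\tau$ and then stays in it. The transversal crossing makes this a fold trap. ∎

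**Lemma 2.** *Suppose $\beta$ traps $v$. There is $\eta>0$ such that, for every sufficiently fine uniform grid $0=t_1<\dots<t_c=T$, no sequence satisfies*

$$v_1=v,\qquad F(v_k)=\beta(t_k),\qquad \operatorname{dist}(v_k,v_{k+1})\le\eta .$$

*In particular, $\beta$ has no lift from $v$. For a fold trap, no path sufficiently uniformly close to $\beta$ has a lift starting sufficiently close to $v$.*

*Proof.* Let $w$ be the regular lift. Choose $\tau_0<\tau_1<\tau<\tau_2$ with $w([\tau_0,\tau))\subset W$ and $\beta([\tau_0,\tau_2])\subset D$. For a fold trap, also require the last coordinate of $\beta$ to be negative on $(\tau,\tau_2]$.

The map $F$ is injective on balls of a fixed radius centered on the compact arc $w([0,\tau_1])$. For small $\eta$ and fine grids, induction therefore gives $v_k=w(t_k)$ whenever $t_k\le\tau_1$. The set $K=W\cap F^{-1}(\beta([\tau_0,\tau_2]))$ is compact. Taking $\eta<\operatorname{dist}(K,X\setminus W)$ forces $v_k\in K$ for all $t_k\in[\tau_0,\tau_2]$. For a fold trap, this is impossible after time $\tau$.

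For a spiral trap, the line $[\theta]\in\mathbb{RP}^m$ is a uniformly continuous function on $K$. At $v_k$, for $t_k\in[\tau_0,\tau)$, it equals $[z(\beta(t_k))]$. Let $h$ be the grid spacing, and take consecutive grid times with $s=\tau-t_k=\sqrt h+O(h)$. Their phases $1/s$ differ by $1+o(1)$. Since $z_0,z_1$ are independent, the distance between the two lines is bounded below as $h\to0$. This is a contradiction for small $\eta$.

A lift from $v$ would give a forbidden sequence by uniform continuity. For the last assertion, the same local injectivity keeps a lift of a nearby path close to $w$ until time $\tau_1$. The lift then stays in $W$ until $\tau_2$, when the nearby path has negative last coordinate. This is impossible. ∎

For an open set $D\subset Y$, a *sheet over $D$* is a component $V$ of $R\cap F^{-1}(D)$. Its *conjugate boundary* is

$$\partial^*V=(\overline V\cap F^{-1}(D))\setminus R .$$

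**Lemma 3.** *Let $v$ lie over a regular value, in a sheet $V$ over $D$.*

*(a) For each nonempty open $V'\subset V$, some generic path in $D$ carries $v$ into $V'$ by a regular lift.*

*(b) If the chamber of $v$ is not fold-free, some generic path in $Y$ leads $v$ into a fold trap.*

*Proof.* For (a), project a smooth path in $V$ from $v$ to $V'$ and apply (F4). Regular lifts over compact intervals persist under small perturbations.

For (b), use (a), applied to the chamber, to move $v$ into a fold model. Then follow a generic path in the target of that model to a point with negative last coordinate. The vector cannot survive, so Lemma 1 applies. ∎

## C The Boundary of a Fold-Free Sheet

In this section and the next, $F=f:=\exp_o$.

**Lemma 4.** *Let $V$ be a sheet over $D$ whose conjugate boundary is nonempty and contains no fold. Then there is a spherical model $W\to D'$ with $D'\subset D$ and $W\cap\partial^*V\ne\emptyset$.*

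*Proof.* Let $m$ be the least nullity on $\partial^*V$, and let $Z\subset\partial^*V$ be the set where it is attained.

*Step 1: $Z$ is a hypersurface tangent to the kernel.* Let $v=r\theta\in Z$ with $|\theta|=1$, and write $r=r_{i+1}(\theta)=\dots=r_{i+m}(\theta)$. By (F2), $v$ has a neighborhood

$$O=\{s\theta':\theta'\in\Omega,\ |s-r|<\varepsilon\}\subset f^{-1}(D),$$

with $\Omega$ connected, such that the conjugate radii on each ray of $O$ are exactly $r_{i+1},\dots,r_{i+m}$.

Take $s\theta'\in V\cap O$. The maximal regular radial segment of $O$ through it lies in $V$ and has a conjugate endpoint in $O$. That endpoint belongs to $\partial^*V$, so its nullity is at least $m$. Hence all $m$ radii coincide at $\theta'$, and $s$ lies below all of them or above all of them.

It follows that $V$ contains one of the connected sets $O\cap\{s<r_{i+1}\}$ and $O\cap\{s>r_{i+m}\}$. The graph bounding that set lies in $\partial^*V$. By minimality of $m$, the radii coincide throughout $\Omega$. So every conjugate vector in $O$ belongs to $Z$.

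By (F3), $Z$ is a smooth hypersurface transverse to the rays. The kernel is tangent to $Z$: by (F3) if $m\ge2$, and by the absence of folds if $m=1$.

*Step 2: a fiber of $f|_Z$ is open in a sphere.* The map $f|_Z$ has constant rank $p-1-m$. Fix $v\in Z$ and put $y=f(v)$. Let $\Lambda$ be the component of $Z\cap f^{-1}(y)$ containing $v$. It is an $m$-manifold.

Near each $u\in\Lambda$, the map $f|_Z$ is a submersion with connected fibers onto a submanifold $Q_u$ through $y$. By (F1), the norm is constant on these fibers. It therefore equals $\rho_u\circ f$ for a smooth function $\rho_u$ on $Q_u$. The germ of $(Q_u,\rho_u)$ at $y$ is locally constant in $u$, hence constant on $\Lambda$. Fix a representative $(Q,\rho)$.

On $Z$ near $\Lambda$, (F1) shows that the component of $P$ tangent to $Q$ is $\nabla\rho$. Moreover $P\notin TQ$, because the radial direction is outside $TZ$ and $TZ\supset\ker df$. So $|\nabla\rho(y)|<1$. After shrinking $Q$, the set

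$$\mathcal S=\{\xi\in T_qN:\ q\in Q,\ |\xi|=\rho(q),\ \xi^{\top}=\rho(q)\nabla\rho(q)\}$$

is a smooth $S^m$-bundle over $Q$, of dimension $p-1$. Here $\xi^\top$ is the component tangent to $Q$.

Let $\iota:T_oN\to TN$ be the time-one geodesic flow, so that $\iota(u)=|u|P(u)=df_u(u)$. It is a closed embedding, and its footpoint map is $f$. Comparing dimensions, $\iota$ maps a neighborhood in $Z$ of each point of $\Lambda$ onto an open subset of $\mathcal S$. In particular, $\iota(\Lambda)$ is open in the sphere $\mathcal S_y$.

*Step 3: it is the whole sphere.* Suppose $u_j\in\Lambda$ and $\iota(u_j)\to\xi\in\mathcal S_y$. Then $u_j\to u$ for some $u\in\partial^*V$ with $\iota(u)=\xi$. Since $\iota$ is an immersion, the inclusions $T_{\iota(u_j)}\mathcal S\subset\operatorname{im}d\iota_{u_j}$ pass to the limit. Projecting to $N$ gives $T_yQ\subset\operatorname{im}df_u$.

This image also contains $\xi$, which is not in $T_yQ$. So $df_u$ has rank at least $p-m$, and $u\in Z$. Because $\Lambda$ is closed in $Z$, we get $u\in\Lambda$. The sphere $\mathcal S_y$ is connected, so $\iota:\Lambda\to\mathcal S_y$ is a diffeomorphism.

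*Step 4: the normal form.* Choose coordinates $(q,z)$ centered at $y$ with $Q=\{z=0\}$. Parametrize a neighborhood of the compact set $\Lambda$ by $(u,s)\mapsto(1+s)u$, with $u\in Z$. Since $z\circ f$ vanishes at $s=0$, it equals $s\zeta$ for a smooth map $\zeta$. At $s=0$ we have $\zeta=dz(\iota(u))$.

By Step 3, $\zeta$ maps $\Lambda$ diffeomorphically onto an ellipsoid centered at the origin of $\mathbb R^{m+1}$. Define

$$\Psi=\big(q\circ f,\ \zeta/|\zeta|,\ s|\zeta|\big).$$

This maps $\Lambda$ diffeomorphically onto $\{0\}\times S^m\times\{0\}$. At a point of $\Lambda$, a vector in $\ker d\Psi$ is tangent to $Z$ by the third component, tangent to $\Lambda$ by the first, and zero by the second. Thus $\Psi$ is a diffeomorphism between neighborhoods of these two compact sets. In these coordinates $f(q,\theta,r)=(q,r\theta)$. Shrinking and rescaling gives the model. ∎

## D Proofs of Theorems 1 and 2

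Call a smooth compact path *almost generic* if its endpoints are regular values and the transversality in (F4) fails at only finitely many times.

**Lemma 5.** *Suppose $o$ has a conjugate point. For every finite set $S$ of vectors over a regular value of $f$, some almost generic path traps every vector of $S$.*

*Proof.* By induction, it suffices to find an almost generic path along which at least one vector is trapped and each of the others is trapped or survives. If some vector lies in a chamber that is not fold-free, Lemmas 3(b) and 1 provide such a path.

Assume therefore that $S=\{v_1,\dots,v_\ell\}$ lies in fold-free chambers. All these vectors survive every generic path, and we keep the names $v_i$ as we transport them.

*Step 1: localization.* Call a conjugate vector *spherical* if it lies in a spherical model. Call a sheet *tame* if every point of its conjugate boundary is spherical.

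We maintain an open set $D$ containing the current endpoint, and write $V_i$ for the sheet over $D$ containing $v_i$. Generic paths in $D$ keep each $v_i$ in $V_i$. We also maintain that some $\partial^*V_i$ is nonempty. This holds for $D=N$, because $T_oN$ is connected and $R\ne T_oN$.

Suppose $V_j$ is not tame. Lemma 4 gives a spherical model $W\to D'\subset D$ that meets $V_j$. By Lemma 3(a), move $v_j$ into $W$ along a generic path in $D$, and then replace $D$ by $D'$.

The new sheet $V_j$ is one of the halves $\{r>0\}$ and $\{r<0\}$ of $W$. It is tame and has nonempty conjugate boundary. The other sheets only shrink, so those that were tame remain tame. After at most $\ell$ such moves, all sheets are tame.

*Step 2: simultaneous models.* Choose $j$ and $u\in\partial^*V_j$, and put $y=f(u)$. Near $u$ the conjugate set is a hypersurface, and $V_j$ contains one of its local sides. So a smooth path from $v_j$ to $u$ lies in $V_j$ except at its end.

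Project longer and longer initial parts of this path and apply (F4). We obtain generic paths in $D$, of bounded length, that carry $v_j$ to vectors converging to $u$. By (F1), the other transported vectors stay bounded. Along a subsequence, the $i$-th converges to some $u_i\in\overline{V_i}\cap f^{-1}(y)$.

By tameness, each $u_i$ is regular or spherical. Choose a regular or spherical model $W_i\to D_i$ around it accordingly. At least one model is spherical, since $u_j=u$. Let $D^*\subset\bigcap_iD_i$ be a coordinate ball centered at $y=0$. Following a sufficiently late path of the subsequence places the endpoint in $D^*$ and each $v_i$ in $W_i$.

*Step 3: the spiral.* For small vectors $e_0,e_1$, consider

$$\sigma(s)=e^{-1/s}\big(\cos(1/s)e_0+\sin(1/s)e_1\big),\qquad \sigma(0)=0 .$$

This curve is smooth and flat at $s=0$. For almost every $(e_0,e_1)$, the following hold.

- In each spherical model, $dz_y(e_0)$ and $dz_y(e_1)$ are independent, because $dz_y$ has rank at least two.
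- For $s>0$, the curve is transverse to $f$ and $f|_\Sigma$, and it takes regular values at rational $s$. This follows as in (F4), since $\sigma(s)$ is a submersion in $(e_0,e_1)$.

Fix such a pair, and a rational $s_0>0$ so small that $z(\sigma(s))\ne0$ on $(0,s_0]$ in each spherical model. Follow a generic path in $D^*$ to $\sigma(s_0)$. Then run along $\sigma$ to $y$ and back.

All lifts remain in their models. Those in regular models survive, and those in spherical models meet a spiral trap. ∎

**Proof of Theorem 2.** Apply Lemma 5 to the finitely many vectors of norm at most $L$ over the prescribed regular value. Apply Lemma 2 to each of them, take the smallest $\eta$, and rescale the parameter interval linearly to $[0,1]$. ∎

**Proof of Theorem 1.** Under (I), $E$ is a local diffeomorphism. Hopf–Rinow gives a vector over $(a(0),b(0))$. By (F1), its regular lift stays bounded on bounded intervals, so it extends to $\mathbb R$. This gives (II), which implies (III).

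Now suppose $o$ has a conjugate point. Let $b$ be constant, at a regular value, on $(-\infty,0]$. We extend it in stages. Before stage $j$, let $\lambda_j$ be the length built so far. By Lemma 5, append an almost generic path that traps every vector of norm at most $j+\lambda_j$ over the current endpoint. Then append a constant path of unit duration. This defines a smooth curve on $\mathbb R$.

Suppose $w$ is a continuous lift of $b$, and choose $j\ge|w(0)|$. By the first paragraph of the proof of Lemma 1, $w$ is regular, hence smooth, outside a locally finite set of times. By (F1) and continuity, $|w|\le j+\lambda_j$ at the start of stage $j$. That vector is trapped, contradicting Lemma 2. ∎

## E Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Here $F=E$. Suppose $U$ is a fold-free chamber. Every regular value lies in $E(U)$: join it by a generic path to a regular value in the open set $E(U)$, and use Lemma 1. By the proof of that lemma, every generic curve on $\mathbb R$ that takes a regular value at $0$ lifts to $U$ in both time directions. By (F4), such curves are Whitney dense.

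For the two-segment claim, fix $a,b$ and perturb an arbitrary curve $x:\mathbb R\to N$ to $x_z$ as in (F4), with $\phi>0$. The footpoint projection is a submersion on $TN$. It is also a submersion on $\Sigma$, which is transverse to the rays. Since the $z$-derivatives span the second factor, the family $(t,z)\mapsto(a(t),x_z(t))$ is transverse to $E$ and $E|_\Sigma$. The same holds with $b$ in place of $a$. For almost every $z$, both $(a,x_z)$ and $(b,x_z)$ are therefore generic, and by Sard's theorem both take regular values at $0$. Both pairs are joinable.

Conversely, suppose no chamber is fold-free. By Lemmas 3(b) and 1, any finite set of vectors over a regular value is led into fold traps by a single generic path. Build $\beta$ on the intervals $[j-1,j]$, $j\ge1$, keeping it constant for $t\le0$. Require stage $j$ to trap all vectors over $\beta(j-1)$ of norm at most

$$L_j=2j+\operatorname{length}(\beta|_{[0,j-1]}).$$

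By compactness, every vector of norm at most $L_j$ lying over a point near $\beta(j-1)$ is close to one of these finitely many vectors. Lemma 2 thus gives $\varepsilon_j>0$ such that no path $\varepsilon_j$-close to stage $j$ has a lift starting at norm at most $L_j$.

Take a Whitney neighborhood of $\beta$ whose members are $\varepsilon_j$-close to $\beta$ on stage $j$ and have length there exceeding that of $\beta$ by at most one, for every $j$. Suppose a member has a smooth lift $w$, and choose $j\ge|w(0)|$. Then (F1) gives $|w(j-1)|\le L_j$, a contradiction. ∎

**Proof of Theorem 4(I).** We show that the chamber $\{s\theta:0\le s<r_1(\theta)\}$ is fold-free. This property is unchanged by passing to the universal cover, so assume $N$ is simply connected.

Suppose $v\in T_oN$ is a fold on its boundary. Near $v$, the map $\exp_o$ embeds the graph of $r_1$ as a hypersurface $Q$. By hypothesis, the norm on this graph corresponds to $\rho=\operatorname{dist}(o,\cdot)|_Q$. At a fold, $\operatorname{im}d\exp_o=TQ$, and this image contains $P$. So (F1) gives $\nabla\rho=P$, a unit vector.

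Follow the geodesic to $\exp_ov$, and then follow $\nabla\rho$ for a short time $\varepsilon$. The resulting curve has length $|v|+\varepsilon$, which equals the distance between its endpoints. It is therefore a minimizing geodesic with an interior conjugate point, which is impossible.

For symmetric spaces, the hypothesis is Crittenden's theorem [3]: in a simply connected symmetric space, the cut point and first conjugate point coincide along every geodesic. ∎

**Proof of Theorem 4(II).** Let $U$ be a fold-free chamber of $E$. It meets $T_oN$ for some $o$ that has a conjugate point. Otherwise it would contain a whole tangent space, hence the zero section, and so would meet every tangent space.

A component of $U\cap T_oN$ is then a fold-free chamber of $\exp_o$ with nonempty boundary. Lemma 4 supplies the sphere $\Lambda$, on which both $\exp_o$ and the norm are constant. ∎

**Proof of Theorem 4(III).** Sufficiency follows from Theorem 1 and part (I). For necessity, suppose $N$ has conjugate points and $U$ is a fold-free chamber. On a surface, every conjugate vector has nullity one, and its kernel is the angular direction in $T_oN$. Write $SN$ for the unit tangent bundle.

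*Claim.* If the graph of $r_j$ over a component $\Omega$ of $\{r_j<\infty\}\subset SN$ contains no fold, then $\Omega=SN$ and $r_j$ is constant.

By (F3), $r_j$ is smooth on $\Omega$. The absence of folds says that its angular derivative vanishes. By (F2), $\Omega$ is therefore a union of whole unit circles, and $r_j=r(o)$ depends only on the footpoint.

The map $\exp_o$ collapses the circle of radius $r(o)$ to a point $\psi(o)$, and $\psi$ is smooth. The final directions $P(\theta)$ fill the unit circle at $\psi(o)$, since they define a continuous injection between circles. By (F1),

$$(d\psi_o)^{*}P(\theta)=\theta+\nabla r(o)\qquad\text{for every unit }\theta\in T_oN .$$

The left side traces a set symmetric about the origin. The right side traces a circle centered at $\nabla r(o)$. Hence $\nabla r=0$, and $r_j$ is constant on $\Omega$. By (F2), $\Omega$ is closed as well as open. This proves the claim.

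If $U$ is the chamber of the zero section, the claim makes $r_1$ a finite constant. Otherwise

$$U=\{s\theta:\theta\in\Omega,\ r_i(\theta)<s<r_{i+1}(\theta)\}$$

for some $i\ge1$ and some component $\Omega$ of $\{r_i<\infty\}$. The claim gives $\Omega=SN$ and makes $r_i$ constant.

On a surface, the points conjugate to a given point along a geodesic are the zeros of one scalar Jacobi field. So $r_{2i}=2r_i$, and $r_{i+1}$ is finite everywhere. Its graph lies in $\partial U$, so it too is constant. The time-$r_i$ geodesic flow maps $SN$ onto itself, and therefore $r_1=r_{i+1}-r_i$ is again a finite constant.

The universal cover thus has diameter at most $r_1$, and is a 2-sphere in which the first conjugate locus of every point is a single point. Green's theorem [8] states that such a sphere has constant curvature. ∎

## F Proof of Proposition 1

Write $h(x)=2+\cos2\pi x$. Along the closed geodesic $x=0$, the curvature $-h''/h$ is a positive constant. So $N$ has conjugate points.

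Lift the two curves to $\mathbb R^2$. Since the parameter interval is compact, we can translate the second lift by an integer vector so that $x_b(t)-x_a(t)>1$ throughout.

For $|J|<1$, Clairaut's relation gives a unit-speed geodesic from $a(t)$ with $\dot y=J/h^2$ and $\dot x=\sqrt{1-J^2/h^2}$. When it reaches $x=x_b(t)$, its second coordinate has advanced by

$$\Delta(t,J)=\int_{x_a(t)}^{x_b(t)}\frac{J\,dx}{h\sqrt{h^2-J^2}} .$$

We have $\partial_J\Delta=\int h\,(h^2-J^2)^{-3/2}dx>0$. The interval of integration contains a point where $h-1$ vanishes quadratically, so $\Delta\to\pm\infty$ as $J\to\pm1$.

The equation $\Delta(t,J)=y_b(t)-y_a(t)$ therefore has a unique solution $J(t)$, which is smooth by the implicit function theorem. The initial direction and the length of the resulting geodesic are smooth in $t$. Projecting to $N$ gives the required family. ∎
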